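# Robustness of classifiers: from random subspaces to random pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with a nearly flat decision boundary can be fooled inside a uniformly random $m$-dimensional subspace of $\mathbb R^d$ at $\sqrt{d/m}$ times the unconstrained cost. Experiments show the same law when the subspace is spanned by randomly chosen pixels, where rotational symmetry is not available. We determine the best robustness that nonlinear classifiers can reach in this regime, for Gaussian data and with no assumption on the decision boundary. If $m\gg d/\ln d$, no translation-invariant classifier is asymptotically more robust than an affine one, so the $\sqrt{d/m}$ law holds as a minimax identity with its exact constant. If $m\ll d/\ln d$, some invariant classifiers resist perturbations of any size. For small $m/d$ the bound extends to classifiers without symmetry, after adding $e^{O(d/m)}$ fixed pixels. In the $\ell_\infty$ norm the optimal radius has order $\sqrt{d/(m\ln d)}$, which differs from the affine prediction. The proofs pass control of the pixels gradually between two opposing adversaries.

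## 1 Introduction

Small worst-case perturbations can change the decisions of accurate classifiers. An adversary often controls only part of the input, however, and may be unable to choose which part. Fawzi, Moosavi-Dezfooli and Frossard [1] modelled this by *semi-random* noise, in which the worst perturbation is sought in a uniformly random subspace of dimension $m$. They proved that its norm is about $\sqrt{d/m}$ times the distance to the decision boundary, provided that the boundary has small curvature. Their last experiment, with randomly placed words, suggested that the law also holds for structured subspaces. Godfrey et al. [2] later observed it for deep networks attacked on random sets of pixels.

In this paper we ask whether any classifier, however curved or irregular, can escape this law when the adversary controls a random set of pixels. Our contributions are the following.

- For Gaussian data and $m\gg d/\ln d$, we prove a sharp isoperimetric inequality: among translation-invariant classifiers, affine ones asymptotically give the best trade-off between the robustness of two classes. The condition on $m$ has the optimal order.
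- We remove the invariance assumption at the price of $e^{O(d/m)}$ exceptional pixels, a number that depends on the dimension only through $m/d$.
- We find the order of the optimal $\ell_\infty$ radius. The scaling $(d/m)^{1-1/p}$ derived from linear models in [2] is the minimax law for $1\le p\le2$, but not for $p=\infty$.
- For perturbations of unrestricted size, we obtain the same threshold $d/\ln d$ for independent pixels over alphabets of any size.

Earlier guarantees for subspace attacks assume affine or regular boundaries [1, 2, 3]. Bounds valid for all classifiers follow from concentration of measure [4, 5], but they let the adversary use every coordinate. Our question is also related to the theory of influences [6, 7, 8]. For $m=d$, Keller, Mossel and Sen [9] proved the $\sqrt{\ln d}$ bound on the $\ell_\infty$ boundary of invariant sets. Random restrictions of low-influence functions of bits are studied in [10, 11]. The conclusions of those works can fail for real-valued pixels, where one class of a balanced invariant classifier may be almost immune (Proposition 1(c)).

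We borrow monotone rearrangement and binary expansion from [7], in a form close to Keller's entropy influences [12]. We also use the replacement argument of Mossel, O'Donnell and Oleszkiewicz [10]. The new ingredients are a two-adversary interpolation and its quantitative analysis under a norm budget. Connections with collective coin flipping are discussed after Theorem 4.

## 2 Definitions and notations

A classifier is a Borel map $\hat k:\mathbb R^d\to\{1,\dots,L\}$. A binary classifier is identified with one of its regions $A$. We call it **invariant** if it is unchanged by a transitive group of permutations of the $d$ pixels, such as the translations of a periodic image. Unless stated otherwise, $x\sim N(0,I_d)$.

Let $\alpha=m/d\in(0,1]$. The random set $S$ contains each pixel independently with probability $\alpha$, and is independent of $x$. We write $\mathbb R^S$ for the vectors supported on $S$. The **robust mass** of $A$ at radius $\rho$ is
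$$R(A)=\mathbb P\big(x+r\in A\ \text{ for all } r\in\mathbb R^S \text{ with } \|r\|_2\le\rho\big).$$
We write $R^\infty$ when the constraint is $\|r\|_\infty\le\rho$, and $R^{\rm all}$ when the pixels in $S$ may be changed arbitrarily. A subscript $J$ means that $S$ is replaced by $S\cup J$. The events involved are complements of analytic sets, hence measurable.

The standard normal distribution function is $\Phi$, and $I=\Phi'\circ\Phi^{-1}$. Throughout, $\varepsilon\in(0,1/2)$.

## 3 Robustness of affine classifiers

For an affine classifier with normal $w$, restricting the perturbation to $S$ multiplies its minimal norm by $\|w\|_2/\|w_S\|_2$. If $w$ has a single nonzero entry, this ratio is infinite with probability $1-\alpha$. Flatness alone therefore does not give the $\sqrt{d/m}$ law for random pixels.

For the invariant classifier $A=\{\sum_i x_i>t\sqrt d\}$, the ratio is $\sqrt{d/|S|}$. Put $v=\rho\sqrt{m/d}$. As $m\to\infty$ with $t$ and $v$ fixed, we have $R(A)\to\Phi(-t-v)$ and $R(A^c)\to\Phi(t-v)$. Hence
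$$\Phi^{-1}(R(A))+\Phi^{-1}(R(A^c))= -2\rho\sqrt{m/d}+o(1).\tag{1}$$

## 4 Robustness of general classifiers

### 4.1 Invariant classifiers

Our main result says that no invariant classifier improves on (1). All proofs are in the appendix.

**Theorem 1.** *For every $\varepsilon$ there is $C$ such that the following holds whenever $m\ge Cd/\ln d$. If $A$ is invariant, $\rho>0$ and $R(A),R(A^c)\ge\varepsilon$, then*
$$\Phi^{-1}(R(A))+\Phi^{-1}(R(A^c))\le-2\rho\sqrt{m/d}+\varepsilon .\tag{2}$$

For $m=d$ this is the Gaussian isoperimetric inequality, up to $\varepsilon$. In general, fix $p<1/2$ and ask for the largest radius at which an invariant classifier keeps robust mass $p$ in both classes. By (1) and (2), when $m\ln d/d\to\infty$ this radius is
$$\big(\Phi^{-1}(1-p)+o(1)\big)\sqrt{d/m}.$$
This is $\sqrt{d/m}$ times the answer for unconstrained perturbations.

**Corollary 1.** *Under the same condition on $m$, for every invariant $L$-class classifier, the robust masses of all classes except the most robust one sum to at most $2\Phi(-\rho\sqrt{m/d})+2\varepsilon$.*

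Thus, whatever the true labels are, robust accuracy exceeds the accuracy of the best constant classifier by at most this amount. The bound does not depend on $L$.

### 4.2 Classifiers without symmetry

Section 3 shows that a classifier can escape by relying on a few pixels. The next theorem shows that this is the only way to escape.

**Theorem 2.** *For every $\varepsilon$ there is $C$ such that the following holds whenever $m\le d/C$. For every Borel set $A$ and every $\rho>0$ there is a set $J$ of at most $e^{Cd/m}$ pixels such that, if $R(A),R_J(A^c)\ge\varepsilon$, then*
$$\Phi^{-1}(R(A))+\Phi^{-1}(R_J(A^c))\le-2\rho\sqrt{m/d}+\varepsilon .$$

The set $J$ depends on neither the datapoint nor $S$, and changes on $J$ count towards the budget $\rho$. When $m\gg d/\ln d$, it has $d^{o(1)}$ elements.

### 4.3 Other norms and other pixel distributions

For $1\le p\le2$, the $\ell_p$ ball of radius $\rho$ in $\mathbb R^S$ contains the Euclidean ball of radius $\rho|S|^{1/2-1/p}$. The two balls have the same effect on the invariant classifier of Section 3. Since $|S|/m\to1$, both (1) and (2) hold for the $\ell_p$ norm with $\rho\, m^{1-1/p}/\sqrt d$ in place of $\rho\sqrt{m/d}$. This is the scaling proposed in [2].

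For $p=\infty$, that affine classifier has radius of order $\sqrt d/m$. The optimal radius is much larger and depends differently on $m$. It is given by the next theorem together with Proposition 1(b).

**Theorem 3.** *For every $\varepsilon$ there is $C$ such that, if $A$ is invariant and $C\sqrt{d/(m\ln d)}\le\rho\le1$, then $\min\{R^\infty(A),R^\infty(A^c)\}\le\varepsilon$.*

Without a norm constraint, the pixel distribution plays no role.

**Theorem 4.** *There is a universal $C$ with the following property. Let $x$ have independent coordinates with values in arbitrary finite sets. For every $A$ there is a set $J$ of at most $\varepsilon^{-Cd/m}$ coordinates such that*
$$\min\{R^{\rm all}(A),R^{\rm all}_J(A^c)\}\le\varepsilon .$$
*If the coordinates are identically distributed, $A$ is invariant and $m\ge C\ln(1/\varepsilon)\,d/\ln d$, one can take $J=\emptyset$. The same holds for increasing Borel subsets of $[0,1]^d$.*

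Take $m=2C\ln(1/\varepsilon)d/\ln d$, so that $|J|\le\sqrt d$, and fix a good $S$ with $|S|\le2m$. Then, in any one-round coin-flipping protocol, some $O(d\ln(1/\varepsilon)/\ln d)$ players can force one of the two outcomes with probability $1-2\varepsilon$, whatever the message length.

This is the order obtained in [6] for unbiased bits. Friedgut [13] conjectured a bound $o(d)$ on $[0,1]^d$, and Filmus et al. [14] proved $O(d\ln\ln d/\ln d)$ for biased bits. We recall, but have not been able to check, a recent bound $O(d/\sqrt{\ln d})$ by Chattopadhyay and Gurumukhani for general alphabets. We therefore claim no priority for the qualitative statement.

## 5 Examples

The following variants of the tribes function [15] show that the restrictions in our theorems are needed.

**Proposition 1.** *There is a universal $C$ such that, on every two-dimensional periodic image with $d\ge C$ pixels, each of the following is achieved by a translation-invariant set $A$ of probability between $1/3$ and $1/2$.*

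*(a) $R^{\rm all}(A)+R^{\rm all}(A^c)\ge2-e^{C\alpha\ln d}$.*

*(b) For a given $\rho\le1$, $R^\infty(A)+R^\infty(A^c)\ge2-e^{C(y+y^2)}$, where $y=\rho\sqrt{\alpha\ln d}$.*

*(c) $R^{\rm all}(A)\ge(1-\alpha)\,\mathbb P(A)$.*

By (a), when $m\ll d/\ln d$ almost all datapoints of both classes can resist perturbations of any size. By (b), the radius in Theorem 3 has the right order. By (c), one class must be excepted in Corollary 1 even when neither class is rare.

Our results also apply to data $x=G(z)$, where $z\sim N(0,I_d)$ and $G$ commutes with translations, since $\hat k\circ G$ is translation-invariant whenever $\hat k$ is. For a Gaussian texture $x=\psi*z$, the perturbations are combinations of randomly placed copies of the template $\psi$, with coefficient vector of norm at most $\rho$. Theorem 1 thus proves the $\sqrt{d/m}$ bound in a model of the hidden-message experiment of [1].

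## 6 Conclusion

On Gaussian data, no shape of the decision boundary lets an invariant classifier protect two classes against random pixel attacks better than a hyperplane does, once the attacked fraction of pixels is much larger than $1/\ln d$. Well below that fraction, almost complete protection is possible. These results concern the existence of perturbations and the best achievable robustness. They do not give an efficient attack, and they do not assert that the ratio $\sqrt{d/m}$ holds at each datapoint.

## Appendix

The standard facts (F1)–(F5) are stated in Section A.5.

### A.1 A game between two adversaries, and proof of Theorem 4

Give each pixel a *role* $s_i\in\{-,0,+\}$. Both players see $x$ and the roles. Player $-$ first modifies the pixels with role $-$. Player $+$ then modifies the pixels with role $+$, and wins if the result lies in $A$. Let $H(s,x)$ be the indicator that $+$ has a winning reply to every move.

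Whichever player receives an additional pixel can only benefit. This gives monotonicity in the roles even though $A$ is arbitrary.

*Proof of Theorem 4.* Let the modifications be unrestricted. Then $H$ does not depend on the original values of controlled pixels, so it is a function on the alphabets enlarged by two letters $\pm$. For an increasing subset of $[0,1]^d$, these letters act as $1$ and $0$. In each coordinate,
$$H(-)\le H(a)\le H(+)\qquad\text{for every letter } a .$$
The influence of coordinate $i$ in the sense of (F5) is therefore $\Delta_i=\mathbb E[H(+)-H(-)]$.

For $\tau\in[0,1/2]$, draw independent roles with $\mathbb P(+)=\alpha\tau$ and $\mathbb P(-)=\alpha(1-\tau)$, except that pixels in $J$ always have role $+$. Put $M=\mathbb EH$. With the constant $c_0$ of (F5), define $\delta$ by $\ln(1/(2\delta))=4\ln(1/\varepsilon)/(c_0\alpha)$.

Start with $J=\emptyset$ and increase $\tau$. Whenever some $i\notin J$ has $\Delta_i\ge\delta$, add it to $J$. Each addition raises $M$ by at least $\mathbb P(-)\Delta_i\ge\alpha\delta/2$. Hence $|J|\le2/(\alpha\delta)\le\varepsilon^{-C/\alpha}$. Between additions, differentiation of the product measure and (F5) give
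$$M'=\alpha\sum_{i\notin J}\Delta_i\ge4\ln(1/\varepsilon)\,M(1-M).\tag{3}$$
So $\ln(M/(1-M))$ grows by at least $2\ln(1/\varepsilon)$, and $M$ cannot stay in $[\varepsilon,1-\varepsilon]$. Initially $M=R^{\rm all}(A)$. At the end $M\le1-R^{\rm all}_J(A^c)$, since player $-$ may leave $x$ unchanged. This proves the first claim.

In the invariant case, make no additions. All $\Delta_i$ are equal, and the hypothesis on $m$ gives $\delta\ge d^{-1/2}$. If $\Delta_i\ge\delta$, then $\sum_i\Delta_i\ge1/\delta\ge\ln(1/(2\delta))$. So (3) holds at all times. ∎

### A.2 A Gaussian model for the value of the game

In this section $C$ denotes universal constants. Consider a Borel function $g:\{-,0,+\}\times\mathbb R\to[0,1]$, and write $g_s=g(s,\cdot)$. A Euclidean budget will lead to the condition
$$g_+(x)\ge g_0(y)-\lambda_+|x-y|^2,\qquad g_-(x)\le g_0(y)+\lambda_-|x-y|^2\qquad\text{for all }x,y.\tag{Q}$$
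An $\ell_\infty$ budget will lead, for some $t_0\le1$, to
$$g_-(x)\le g_0(y)\le g_+(x)\qquad\text{whenever }|x-y|\le t_0.\tag{B}$$
Condition (B) implies (Q) with $\lambda_\pm=t_0^{-2}$, and we use these values in that case.

With expectations over a standard Gaussian, put
$$\bar g=\mathbb Eg_0,\quad\Delta^+=\mathbb E(g_+-g_0),\quad\Delta^-=\mathbb E(g_0-g_-),\quad\Delta=\Delta^++\Delta^-,\quad\lambda=\max(1,\lambda_+,\lambda_-).$$
Let $h_\theta(y)=y^2$ for $|y|\le\theta$, and $h_\theta(y)=2\theta|y|-\theta^2$ otherwise. This function is convex, $2\theta$-Lipschitz and nondecreasing in $\theta$.

**Lemma 1.** *Assume (Q), and let $s$ be any role.*

*(a) There is a Lipschitz function $\phi\ge|g_0-\bar g|$ with $\mathbb E\phi^2+\mathbb E\phi'^2\le C\lambda\Delta$. Moreover, $\mathbb E(g_s-\bar g)^2\le C\lambda\Delta$.*

*(b) If $\nu>0$ and $\theta\le\nu\min(1,\lambda_+,\lambda_-)^2$, then $\mathbb Eh_\theta(g_s-\bar g)\le4e^{2\nu}\lambda_\pm\Delta^\pm+2\theta\Delta$ for either choice of sign.*

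*(c) Under (B), $\mathbb Eh_\theta(g_s-\bar g)\le10\,\theta\lambda\Delta$.*

*Proof.* (a) Define
$$U(x)=\sup_y\,[g_0(y)-2\lambda|x-y|^2],\qquad V(x)=\inf_y\,[g_0(y)+2\lambda|x-y|^2].$$
Then $g_-\le V\le g_0\le U\le g_+$. Since $|x-y|^2\le2t^2+2|x+t-y|^2$, condition (Q) gives $g_+(x)\ge U(x+t)-2\lambda t^2$. The function $U(x)+2\lambda x^2$ is convex, so for almost every $x$ and all $t$,
$$g_+(x)\ge U(x)+tU'(x)-4\lambda t^2 .$$
Optimizing over $t$ gives $U'^2\le16\lambda(g_+-U)$. Thus $U$ is Lipschitz and $\mathbb EU'^2\le16\lambda\Delta$. As $|\mathbb EU-\bar g|\le\Delta\le1$, the Poincaré inequality gives $\mathbb E(U-\bar g)^2\le17\lambda\Delta$. The same bounds hold for $V$. Take $\phi=|U-\bar g|+|V-\bar g|$. The last assertion follows from $\mathbb E(g_s-g_0)^2\le\Delta$.

(b) We treat the sign $+$; the other is symmetric. Since $\mathbb E|g_s-g_0|\le\Delta$, it suffices to prove $\mathbb Eh_\theta(\zeta)\le2e^{2\nu}\kappa\Delta^+$, where $\zeta=g_0-\bar g$ and $\kappa=2\lambda_+$. Note that $\theta\le\nu\min(\kappa,\kappa^2)$.

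If $\Delta^+>\nu\kappa$, then $\mathbb Eh_\theta(\zeta)\le2\theta\le2\kappa\Delta^+$. Suppose instead that $\Delta^+\le\nu\kappa$. By (F2), $\mathbb Ee^{\zeta/\kappa}\le e^{\Delta^+/\kappa}$. Comparing second derivatives shows that $h_\nu(y)\le2e^\nu(e^y-1-y)$. Since $\mathbb E\zeta=0$,
$$\mathbb Eh_\theta(\zeta)\le\kappa^2\,\mathbb Eh_\nu(\zeta/\kappa)\le2e^\nu\kappa^2\big(e^{\Delta^+/\kappa}-1\big)\le2e^{2\nu}\kappa\Delta^+ .$$

(c) Let $p_y=\mathbb P(g_0>y)$. The set $\{g_+>y\}$ contains the $t_0$-neighbourhood of $\{g_0>y\}$. By (F1) and $\Phi'\ge\Phi(1-\Phi)$, its measure is at least $p_y+t_0p_y(1-p_y)/2$. Hence
$$\mathbb E|g_0-\bar g|\le\int_0^12p_y(1-p_y)\,dy\le4\Delta/t_0 .$$
Conclude using $h_\theta(y)\le2\theta|y|$ and $\mathbb E|g_s-g_0|\le\Delta$. ∎

For a function $f$ of $u\in(0,1)$, let $D_nf$ be half the difference between $f$ and $f$ with the $n$-th binary digit of $u$ flipped.

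**Lemma 2.** *Let $Y$ be a bounded random variable with $|Y-c|\le\phi(x)$, where $c$ is a constant, $x$ is standard Gaussian and $\phi$ is Lipschitz. The quantile function $Y^*$ of $Y$ satisfies*
$$\sum_{n\ge1}\|D_nY^*\|_2^2\le C(\mathbb E\phi^2+\mathbb E\phi'^2).$$

*Proof.* Split $Y^*-c$ into its positive and negative parts, and reflect $u\mapsto1-u$ in the positive part. It then suffices to treat a nonincreasing $f$ with $0\le f\le\phi^\downarrow$, where $\phi^\downarrow$ is the decreasing rearrangement of $\phi(x)$ on $(0,1)$. Set $f(1)=0$.

Let $\delta=2^{1-n}$. Approximate $f$ by $0$ on $(0,\delta)$, and by $f((j+1)\delta)$ on $(j\delta,(j+1)\delta)$ for $j\ge1$. The operator $D_n$ is an orthogonal projection that annihilates this approximation. Therefore
$$\|D_nf\|_2^2\le\int_0^\delta f^2+\delta\sum_{j\ge1}\big(f(j\delta)-f((j+1)\delta)\big)^2\le\int_0^\delta f^2+\delta f(\delta)^2\le2\int_0^\delta f^2 .$$
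The sum over $n$ is at most $2\int_0^1(\phi^\downarrow)^2(1+\log_2(1/u))\,du$. Since $\int_0^1u^{-1/2}du=2$, the variational formula for entropy gives
$$\tfrac12\int_0^1(\phi^\downarrow)^2\ln(1/u)\,du\le\operatorname{Ent}(\phi^2)+(\ln2)\,\mathbb E\phi^2 .$$
The logarithmic Sobolev inequality in (F1) completes the proof. ∎

Now let $F(s,x)\in[0,1]$ be a Borel function of independent roles and independent standard Gaussian pixels. We call $F$ **admissible** if:

- every section of $F$ in one pair $(s_i,x_i)$ satisfies (Q);
- for fixed roles, $F$ is $\Lambda$-Lipschitz, in the Euclidean norm, in the vector of pixels with nonzero role.

Let $\Delta_i^\pm$ and $\Delta_i$ be the averages of $\Delta^\pm$ and $\Delta$ over the sections at pixel $i$. We say that $Z$ is *$\xi$-close* to $F$ if, for all $y$,
$$\mathbb P(F\le y-\xi)-\xi\le\mathbb P(Z\le y)\le\mathbb P(F\le y+\xi)+\xi .$$

**Proposition 2.** *For every $\xi\in(0,1/8)$ there is $C_\xi$ with the following property. Let $F$ be admissible, and let $K\ge C_\xi$ satisfy*
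$$\lambda\sum_i\Delta_i+\Lambda^2\le K,\qquad\lambda_\pm\ge1/K,\qquad\lambda\max_i\Delta_i\le e^{-C_\xi K}.\tag{4}$$
*Then some polynomial $Z$ in finitely many independent standard Gaussians is $\xi$-close to $F$ and satisfies, for either sign,*
$$\mathbb E\|\nabla Z\|_2^2\le(4+\xi)\,\lambda_\pm\sum_i\Delta_i^\pm+\xi .$$
*If all sections satisfy (B), then $Z$ can be chosen with $\mathbb E\|\nabla Z\|_2^2\le\xi$.*

*Proof.* **Step 1: rearrangement.** Introduce an independent $z\sim N(0,I_d)$. Use $x_i$ as the value of pixel $i$ when $s_i=0$, and $z_i$ otherwise. The law of $F$ is unchanged, and $F$ is $\Lambda$-Lipschitz in $z$.

Let $T_j$ be the following operation. With all variables other than $(s_j,x_j)$ fixed, including $z_j$, replace a function of $(s_j,x_j)$ by its quantile function, evaluated at a new uniform variable $u_j$. This operation preserves conditional laws, preserves order, and commutes with adding constants. By (F4),
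$$\mathbb Eh(T_jG-T_jG')\le\mathbb Eh(G-G')\qquad\text{for convex }h.\tag{5}$$
Put $F^{(0)}=F$, $F^{(j)}=T_jF^{(j-1)}$ and $\tilde F=F^{(d)}$. Then $\tilde F(u,z)$ has the law of $F$ and is $\Lambda$-Lipschitz in $z$.

Fix $i$. The operations $T_1,\dots,T_{i-1}$ preserve (Q) and (B) at pixel $i$, as well as the numbers $\Delta_i^\pm$. Lemma 1 therefore applies to each section $g$ of $F^{(i-1)}$ at pixel $i$. For fixed $z_i$,
$$|F^{(i-1)}-\bar g|\le\phi(x_i)+|g_+(z_i)-\bar g|+|g_-(z_i)-\bar g| .$$
Apply Lemma 2, average using Lemma 1(a), and use (5) for $T_{i+1},\dots,T_d$. Writing $D_{i,n}$ for $D_n$ acting on $u_i$, we obtain
$$\sum_n\|D_{i,n}\tilde F\|_2^2\le C\lambda\Delta_i .\tag{6}$$
The function $c_i=T_d\cdots T_{i+1}\bar g$ does not depend on $(u_i,z_i)$. Put $Y_i=\tilde F-c_i$. Since $T_i$ preserves the law of $F^{(i-1)}-\bar g$, inequality (5) gives
$$\mathbb Eh(Y_i)\le\mathbb Eh(F^{(i-1)}-\bar g)\qquad\text{for convex }h.\tag{7}$$
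In particular $\|Y_i\|_2^2\le C\lambda\Delta_i$, so (4) implies
$$\Gamma:=\sum_i\|Y_i\|_2^3\le CKe^{-C_\xi K/2}.\tag{8}$$

**Step 2: truncation of the degree.** Expand $\tilde F$ in the orthonormal basis of products of Walsh functions of the binary digits of $u$ and Hermite polynomials in $z$. The sum of the squared coefficients, weighted by total degree, is
$$\sum_{i,n}\|D_{i,n}\tilde F\|_2^2+\mathbb E\|\nabla_z\tilde F\|_2^2\le CK,$$
by (6). Hence there is a projection $\Pi$ onto finitely many basis functions of degree at most $k\le CK/\xi^4$ such that $P=\Pi\tilde F$ satisfies $\|\tilde F-P\|_2\le\xi^2/4$.

Let $L_i$ subtract from a function its average over $(u_i,z_i)$. It commutes with $\Pi$, so $L_iP=L_i\Pi Y_i$. Split $Y_i=Y_i'+Y_i''$, where $Y_i'=Y_i\mathbf 1\{|Y_i|\le\theta\}$ and $\theta=e^{-K}$. Then
$$\|Y_i'\|_2^2\le\mathbb Eh_\theta(Y_i),\qquad\|Y_i''\|_{4/3}^2\le\theta^{-1}\|Y_i\|_2^3 .$$
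By (F3) and duality, $\|\Pi G\|_2\le3^{k/2}\|G\|_{4/3}$. It follows that
$$\Big(\sum_i\|L_iP\|_2^2\Big)^{1/2}\le\Big(\sum_i\mathbb Eh_\theta(Y_i)\Big)^{1/2}+\big(3^ke^K\Gamma\big)^{1/2}.$$
By (8), the last term is as small as we wish when $C_\xi$ is large.

Bound the first term by (7) and Lemma 1(b) with $\nu=\xi/100$. The lemma applies because $e^{-K}\le\nu/K^2$ for large $K$. Under (B), use Lemma 1(c) instead. The terms proportional to $\theta$ sum to at most $10Ke^{-K}$. Thus $\sum_i\|L_iP\|_2^2$ obeys the bounds claimed for $\mathbb E\|\nabla Z\|_2^2$.

**Step 3: replacement.** Each basis function is a product over pixels of one-pixel basis functions $\chi_{i,a}(u_i,z_i)$. Obtain $Z$ from $P$ by replacing every nonconstant $\chi_{i,a}$ by its own independent standard Gaussian. By orthogonality,
$$\mathbb E\|\nabla Z\|_2^2=\sum_i\|L_iP\|_2^2 .$$

Make the replacement one pixel at a time. Before and after step $i$, the part involving pixel $i$ has the same conditional mean and variance given the other pixels. In both cases it is a polynomial of degree at most $k$ in independent signs and Gaussians, with $L^2$ norm $\|L_iP\|_2\le\|Y_i\|_2$. Taylor's formula and (F3) therefore give, for smooth $\Psi$,
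$$|\mathbb E\Psi(F)-\mathbb E\Psi(Z)|\le\|\Psi'\|_\infty\,\xi^2/4+\|\Psi'''\|_\infty\,3^{3k/2}\,\Gamma .$$
Take for $\Psi$ the translates of a smooth step of width $\xi$ with $\|\Psi'\|_\infty\le2/\xi$. By (8), the right side is at most $\xi$ for large $C_\xi$. Hence $Z$ is $\xi$-close to $F$. ∎

We use the proposition through the following observation. Suppose that a Gaussian polynomial $Z$ is $\xi$-close to a random variable $F\in[0,1]$. Put $M=\mathbb EF$ and $q=\mathbb P(0<F<1)$. For $2\xi\le y\le1-2\xi$ we have $|\mathbb P(Z>y)-M|\le q+\xi$. Also $\mathbb P(2\xi<Z<1-2\xi)\le q+2\xi$. Apply the last inequality of (F1) to $Z$ truncated to $[2\xi,1-2\xi]$, and then Cauchy–Schwarz:
$$(1-4\xi)\min_{p\in[0,1],\ |p-M|\le q+\xi}I(p)\le\sqrt{(q+2\xi)\,\mathbb E\|\nabla Z\|_2^2}.\tag{9}$$

### A.3 Proofs of Theorems 1–3 and Corollary 1

We may assume that $A$ is compact. Indeed, let $B_S$ be the ball of allowed perturbations. For each $S$, choose a compact subset $E_S$ of $\{x:x+B_S\subseteq A\}$ of nearly the same measure. Replace $A$ by the union of the sets $E_S+B_S$, together with their images under the group in the invariant case. The robust mass of $A$ falls by an arbitrarily small amount, and the robust masses of $A^c$ do not fall. It then suffices to apply the compact case with $\varepsilon/2$. For compact $A$, the winning sets of the games below are closed, so all functions are Borel.

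*Proof of Theorem 1.* Put $v=\rho\sqrt\alpha$ and $v_1=\Phi^{-1}(1-\varepsilon)+1$. If $v<\varepsilon/2$, then (2) follows from $R(A)+R(A^c)\le1$. At $v=v_1$, inequality (2) is incompatible with $R(A),R(A^c)\ge\varepsilon$, and this excludes larger $v$ by monotonicity. We may therefore assume $\varepsilon/2\le v\le v_1$. Set $\eta=\varepsilon/(8v_1)$. We will choose $w\le\eta$ and then $\xi$, both depending only on $\varepsilon$.

**The path.** Let $(p_-(\tau),p_+(\tau))$ move linearly from $(1,0)$ to $(2\eta,\eta)$ for $\tau\in[0,1]$, and then linearly to $(\eta,1-\eta)$ for $\tau\in[1,2]$. Write $c_\pm=|p_\pm'|$. In each of the two phases, one of these speeds equals $\eta$ and the other equals $c:=1-2\eta$.

Let $H_\beta$ be the winning indicator of the game of Section A.1 when player $\pm$ may use Euclidean norm at most $\rho\sqrt{p_\pm(\beta)}$. It is nondecreasing in $\beta$. For $\tau\in[0,2-w]$, draw the roles with $\mathbb P(s_i=\pm)=\alpha p_\pm(\tau)$, and set
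$$F_\tau=\frac1w\int_\tau^{\tau+w}H_\beta\,d\beta,\qquad M(\tau)=\mathbb EF_\tau,\qquad q=\mathbb P(0<F_\tau<1).$$
The function $M$ is Lipschitz, and almost everywhere
$$M'=\alpha\sum_i\big(c_+\Delta_i^++c_-\Delta_i^-\big)+q/w .\tag{10}$$
The first term comes from the law of the roles, and the second from the moving window. We have $M(0)\ge R(A)$. Since player $-$ may leave $x$ unchanged, we also have $M\le1-R(A^c)$. As $M$ is nondecreasing, $\varepsilon\le M\le1-\varepsilon$ throughout.

**Admissibility.** Suppose that $[\tau,\tau+w]$ lies within one phase. A player who owns pixel $i$ can move it from $x$ to $y$ at a cost $|x-y|^2$ in squared norm. Displaying only that pixel, we get, for $\beta$ and $\beta+\delta$ in the window,
$$H_{\beta+\delta}(+,x)\ge H_\beta(0,y)\ \text{ if }\delta=\frac{|x-y|^2}{c_+\rho^2},\qquad H_{\beta+\delta}(0,y)\ge H_\beta(-,x)\ \text{ if }\delta=\frac{|x-y|^2}{c_-\rho^2}.$$
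Integration over $\beta$ gives (Q) for $F_\tau$.

Both radii change at speed at least $\eta\rho/2$. A displacement of norm $t$ of the controlled pixels is therefore compensated by increasing $\beta$ by $2t/(\eta\rho)$. So $F_\tau$ is admissible, with
$$\lambda_\pm=\frac{\alpha}{wc_\pm v^2},\qquad\Lambda=\frac{2\sqrt\alpha}{w\eta v}.\tag{11}$$

**The differential inequality.** We claim that, for almost every such $\tau$,
$$M'\ge(1-3\eta)\,v\,I(M).\tag{12}$$
Since $I\le1$, we may suppose $M'\le v$. Then (10) gives $\sum_i\Delta_i\le v_1/(\eta\alpha)$ and $q\le wv_1$. By (11), the first two conditions in (4) hold with $K=C_1/\alpha$, for some $C_1\ge C_\xi$ depending only on $\varepsilon$, $w$ and $\xi$. By invariance all $\Delta_i$ are equal, so $\lambda\Delta_i\le K/d$. The third condition then holds if $\alpha\ln d\ge(C_\xi+1)C_1$. This is our hypothesis on $m$.

Apply Proposition 2 with the sign $\star$ for which $c_\star=c$, and put $D=\alpha c\sum_i\Delta_i^\star\le v_1$. We obtain
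$$\mathbb E\|\nabla Z\|_2^2\le\frac{(4+\xi)D}{wc^2v^2}+\xi .$$
By (10), $4Dq/w\le(D+q/w)^2\le M'^2$. Hence (9) yields
$$(1-4\xi)\min_{|p-M|\le wv_1+\xi}I(p)\le\frac{M'}{cv}+C_2\sqrt\xi,$$
where $C_2$ depends only on $\varepsilon$ and $w$. The function $I$ is continuous, and is bounded away from zero on $[\varepsilon,1-\varepsilon]$. Choosing $w$ small, and then $\xi$ small, gives $M'\ge(1-\eta)cvI(M)$. This proves (12).

Inequality (12) says that $(\Phi^{-1}\circ M)'\ge(1-3\eta)v$ on a set of times of length $2-2w$. Therefore
$$\Phi^{-1}(1-R(A^c))-\Phi^{-1}(R(A))\ge2v(1-w)(1-3\eta)\ge2v-8\eta v_1=2v-\varepsilon,$$
which is (2). ∎

*Proof of Corollary 1.* Theorem 1 implies $\min\{R(A),R(A^c)\}\le\Phi(-v)+\varepsilon$ for every invariant $A$. Order the classes so that their robust masses satisfy $R_1\ge R_2\ge\cdots$, and let $A$ be the union of the even-numbered classes. Both $R(A)$ and $R(A^c)$ are at least $R_2+R_4+\cdots$, which is at least $\frac12\sum_{k\ge2}R_k$. ∎

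*Proof of Theorem 2.* Make the same reduction to $\varepsilon/2\le v\le v_1$, and use the same path, $w$ and $\xi$. Choose $K=C_1/\alpha$ as before, now with $C_1\ge C_{\xi/2}$. Put $\delta=e^{-C_{\xi/2}K}/\lambda$, noting that $\lambda$ has the same value in both phases.

As in Section A.1, whenever a pixel outside $J$ has $\Delta_i\ge\delta$, add it to $J$ and give it role $+$ permanently. The $\Delta_i$ are continuous in $\tau$ between additions. Since $p_-\ge\eta$, each addition raises $M$ by at least $\eta\alpha\delta$. Thus $|J|\le1/(\eta\alpha\delta)\le e^{C/\alpha}$. The function $M$ is nondecreasing and lies between $R(A)$ and $1-R_J(A^c)$, where $J$ is the final set.

Between additions, (10) holds with the sum restricted to pixels outside the current set $J$. Let $\bar F$ be the average of $F_\tau$ over the pixel values in that set. It is an admissible function of the remaining pixels, with the same $\Delta_i^\pm$. If $M'\le v$, it satisfies (4) for the parameter $\xi/2$, by the choice of $\delta$.

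By the Poincaré inequality and (11), $\|F_\tau-\bar F\|_2^2\le\Lambda^2\le(\xi/2)^3$ when $\alpha\le1/C$. By Chebyshev's inequality, the polynomial that Proposition 2 provides for $\bar F$ is then $\xi$-close to $F_\tau$. Inequality (12) follows as before, and integrating it completes the proof. ∎

*Proof of Theorem 3.* Suppose that both robust masses exceed $\varepsilon$. For $\beta\in[0,1]$, let $H_\beta$ be the winning indicator when player $+$ has $\ell_\infty$ radius $\rho(1+\beta)/2$ and player $-$ has radius $\rho(2-\beta)/2$. At time $\tau$, use the role probabilities $\mathbb P(+)=\alpha\tau$ and $\mathbb P(-)=\alpha(1-\tau)$. Define $F_\tau$, $M$ and $q$ as before, with $w=\varepsilon/8$ and $\tau\in[0,1-w]$.

Both radii are at least $\rho/2$ and change at speed $\rho/2$. Hence $F_\tau$ satisfies (B) with $t_0=\rho/2$, and is admissible with $\Lambda=2/(w\rho)$. Again $\varepsilon\le M\le1-\varepsilon$, and
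$$M'=\alpha\sum_i\Delta_i+q/w .$$
Choose a time at which $M'\le2$. Then $q\le\varepsilon/4$, and the first two conditions in (4) hold with $K=C_1/(\alpha\rho^2)$ for a suitable $C_1\ge C_\xi$. By invariance, the third holds if $\alpha\rho^2\ln d\ge(C_\xi+1)C_1$, which is our hypothesis on $\rho$.

For $\xi\le\varepsilon/4$, Proposition 2 and (9) now give $I(\varepsilon/2)/2\le\sqrt\xi$. This is false when $\xi$ is chosen small in terms of $\varepsilon$. ∎

### A.4 Proof of Proposition 1

For $\ell=O(\ln d)$, place the window $T=\{j+2\ell j^2:0\le j<\ell\}$ along the longer side of the image, which has length at least $\sqrt d$. A sum of two elements of $T$ determines the pair. For large $d$, distinct translates of $T$ therefore share at most one pixel.

In each construction, a translate *fires* with probability $1/(2d)$, and $A$ is the event that some translate fires. Two overlapping translates will fire together with probability at most $d^{-4/3+o(1)}$. There are at most $d\ell^2$ overlapping pairs, and disjoint translates are independent. The Bonferroni inequalities give $3/8-o(1)\le\mathbb P(A)\le1/2$. The label can change only if the status of some translate can change.

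(a) Let $\ell=\lceil\log_2(2d)\rceil$ and $p=(2d)^{-1/\ell}\ge1/2$. A translate fires if all its pixels exceed $\Phi^{-1}(1-p)$. Overlapping translates fire together with probability $p^{2\ell-1}\le d^{-2}$. The status of a translate can change only if it meets $S$ and all its pixels outside $S$ exceed the level. This has probability at most
$$(p+\alpha)^\ell-p^\ell\le\frac{e^{2\alpha\ell}-1}{2d}.$$
A union bound over the $d$ translates proves (a).

(b) Define $t$ by $\Phi(-t)=1/(2d)$, and put $u=(t+1)\rho$ and $\ell=\lceil u^2\rceil$. A translate fires if the sum of its pixels divided by $\sqrt\ell$, denoted $Y$, exceeds $t$. Overlapping scores have correlation at most $1/2$. Both exceed $t$ with probability at most $e^{-2t^2/3}=d^{-4/3+o(1)}$.

The Gaussian hazard rate is at most $t+1$ on $(-\infty,t]$, so for $b\ge0$,
$$\mathbb P(|Y-t|\le b)\le2\,\mathbb P(t-b\le Y\le t)\le\big(e^{(t+1)b}-1\big)/d .$$
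A translate contains $N\sim\mathrm{Bin}(\ell,\alpha)$ pixels of $S$, and its score moves by at most $N\rho/\sqrt\ell$. Since $u/\sqrt\ell\le1$, the label can change with probability at most
$$\mathbb Ee^{uN/\sqrt\ell}-1\le e^{2\alpha u\sqrt\ell}-1\le e^{2\alpha(u^2+u)}-1 .$$
Finally $u\le C\rho\sqrt{\ln d}$, which proves (b).

(c) Take $\ell=1$, so that $A=\{\max_ix_i>t\}$. The largest pixel lies outside $S$ with probability $1-\alpha$. ∎

### A.5 Useful results

**(F1) Gaussian inequalities** [16]. Under a standard Gaussian measure of any dimension, a locally Lipschitz function $f$ satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|_2^2$ and $\operatorname{Ent}(f^2)\le2\,\mathbb E\|\nabla f\|_2^2$. The $t$-neighbourhood of a set of measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+t)$. By the coarea formula, $\int I(\mathbb P(f>y))\,dy\le\mathbb E\|\nabla f\|_2$.

**(F2) Dual form of Talagrand's transport inequality** [17]. If bounded Borel functions satisfy $a(x)\ge b(y)-|x-y|^2/2$ for all $x,y$, then $\mathbb Ee^{b}\le e^{\mathbb Ea}$ under the standard Gaussian measure.

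**(F3) Hypercontractivity** [18]. A polynomial $P$ of degree at most $k$ in independent uniform signs and standard Gaussians satisfies $\|P\|_4\le3^{k/2}\|P\|_2$.

**(F4) Monotone coupling.** Among all couplings of two bounded real random variables $Y$ and $Y'$, the quantile coupling minimizes $\mathbb Eh(Y-Y')$ for every convex $h$.

**(F5) Influences** [7, 8]. Let $H$ be a $\{0,1\}$-valued function of independent variables, with mean $M$. Let $\Delta_i$ be the probability that $H$ is nonconstant in variable $i$ when the others are fixed at random. There is a universal $c_0\in(0,1]$ such that $\max_i\Delta_i\le\delta$ implies $\sum_i\Delta_i\ge c_0M(1-M)\ln(1/(2\delta))$.
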